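# Trace Repair for Irreducible Hidden Markov Models: An Approximation Scheme in Time Near-Linear in the Trace Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The repaired MAP path problem asks for the $k$ edits to an observation trace that make its best hidden path as likely as possible. For a trace of length $T$, an HMM with $N$ states and budgets $k\le K\le T$, Wilson and Philipose solved it in $O(TN^2K^3)$ time. A standard dynamic program takes $O(TN^2K)$.

We remove the factor $K$ for irreducible HMMs, at an arbitrarily small loss in likelihood. If all nonzero one-step probabilities are at least $e^{-W}$, a deterministic algorithm handles all budgets together in $\tilde O(TN^5W/\varepsilon)$ time. Its repairs use exactly $k$ edits and have at least $e^{-\varepsilon}$ times the optimal likelihood. They are optimal when the log-probabilities are integer scores.

Without irreducibility, a randomized algorithm gives the same guarantee in $\tilde O(TN^4\sqrt{KW/\varepsilon})$ time. For every HMM, exact repair takes expected time $O(TN^2K^{1-\delta})$ for a small constant $\delta>0$. We also show that a near-linear algorithm for all budgets that allowed reducible models, or was exact for arbitrary real probabilities, would speed up min-plus convolution.

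## 1 Introduction

A system that rates a person's performance of a routine is more useful when it can say what should have been done differently. Wilson and Philipose [15] proposed to justify a poor rating by exhibiting a nearby trace that the activity model finds likely. Their main result, the $k$-Edit Viterbi algorithm, finds the best repair for each number of edits up to $K$ in $O(TN^2K^3)$ time.

Two of the three factors of $K$ are easy to remove. Composing the model with an edit transducer, as in the work of Mohri [12] and Allauzen and Mohri [2], and adding an edit counter gives an $O(TN^2K)$ dynamic program. This is the best earlier bound we know. It is still quadratic in $T$ when a fixed fraction of the trace needs repair. Replacing the counter by a price per edit, as in Lagrangian relaxation [10], avoids the last factor. However, it only finds repairs on the convex hull of the trade-off between edits and log-likelihood.

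In this paper we attack the last factor while meeting every budget exactly. Let $W\ge1$ bound the negative logarithm of every nonzero one-step probability, and let $0<\varepsilon\le1$. We obtain the following bounds for all budgets $k\le K\le T$ together. The model parameter $r\le 2N+1$ is defined in Section 3.1.

| Models | Likelihood obtained | Time | Result |
|---|---|---|---|
| irreducible | $\ge e^{-\varepsilon}\cdot$ optimum | $\tilde O(TN^3r^2W/\varepsilon)$, deterministic | Theorem 1 |
| all | $\ge e^{-\varepsilon}\cdot$ optimum | $\tilde O(TN^3r\sqrt{KW/\varepsilon})$, randomized | Theorem 2 |
| all HMMs | optimum | $O(TN^2K^{1-\delta})$, expected | Theorem 3 |

Theorem 1 is the main result. For a fixed irreducible model and fixed $\varepsilon$, it costs as much as reading the trace, up to logarithmic factors. Zero transition and emission probabilities are allowed, as are periodic chains. The guarantee concerns the likelihood itself: the log-likelihood, typically of order $T$, is found to within an additive $\varepsilon$. The first two algorithms are therefore exact for integer scores.

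The first two bounds depend more heavily on $N$ than the dynamic program does, so they are improvements for large $K$. The third needs no assumption on the HMM. It is an application of the recent subcubic min-plus product of Alman and Vassilevska Williams [3], and its $\delta$ is tiny.

## 2 Overview

We call negative log-probabilities *costs*. The main algorithm proceeds as follows.

**Splitting the trace.** The trace is halved recursively. For each block and each pair of boundary states, a table records the cost of crossing the block with a given number of edits.

**Merging tables.** Tables of adjacent blocks are combined by min-plus convolution. This divide-and-conquer scheme is standard and saves nothing by itself, because the convolutions take quadratic time. Rounding the costs permits fast Fourier transforms, but a repair then collects rounding errors from about $T$ merges.

**Controlling the error.** We charge each error to the *slack* of the optimal repair on the block concerned. This is the amount by which it exceeds a shortest path once edits carry a price. Slacks of disjoint blocks add up to at most the slack of the whole repair.

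Two ingredients make this work.

1. A near-linear convolution algorithm for real sequences whose error at each index is proportional to the distance from the convex hull at that index (Lemma 3).
2. A splicing argument showing that, in an irreducible model, the slack of an optimal repair at a suitable price is no more than the priced length of $O(r)$ trellis arcs, however long the trace is (Lemma 4).

## 3 Fast Repair for Hidden Markov Models

A *model* has states $0,1,\dots,N$ and a set $Z\subseteq\{1,\dots,N\}$ of final states. Moving from $i$ to $j$ while emitting $o$ has cost $c(i,o,j)\in[0,W]\cup\{\infty\}$. State $0$ is the start state and cannot be entered. An HMM $(A,B,\pi)$ is the case
$$c(i,o,j)=-\ln(A_{ij}B_{jo}),\qquad A_{0j}=\pi_j,\qquad Z=\{1,\dots,N\}.$$

Put $c^*(i,j)=\min_o c(i,o,j)$. The *state graph* has an arc $i\to j$ of cost $c^*(i,j)$ whenever this is finite. The model is *irreducible* if the state graph on $\{1,\dots,N\}$ is strongly connected.

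We count arithmetic operations and comparisons on reals. We assume that $c$ and $c^*$ can be looked up in constant time, which for an HMM needs one pass over its parameters. The notation $\tilde O$ hides factors polylogarithmic in $T,N,W$ and $1/\varepsilon$.

### 3.1 The Repair Problem

The *trellis* of a trace $y_1\dots y_T$ has vertices $(t,i)$ for $0\le t\le T$. For each $t\ge1$ it has the following arcs, omitting those of infinite cost:

- a *match* $(t-1,i)\to(t,j)$, with cost $c(i,y_t,j)$ and no edit;
- a *deletion* $(t-1,i)\to(t,i)$, with cost $0$ and one edit;
- an *insertion* $(t,i)\to(t,j)$, with cost $c^*(i,j)$ and one edit.

Paths may repeat vertices. We write $c(P)$ for the cost of a path and $e(P)$ for its number of edits. A *repair* is a path from $(0,0)$ to some $(T,z)$ with $z\in Z$. Repairs encode the edit vectors of [15] together with their hidden paths. As observed there, only the likeliest observation ever needs to be inserted.

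**Definition 1. (Repaired MAP Path Estimation, RMAP)** *Let $f(k)$ be the least cost of a repair with exactly $k$ edits. An algorithm solves RMAP to within $\varepsilon$ if it computes numbers $\tilde f(k)$ with*
$$f(k)\le\tilde f(k)\le f(k)+\varepsilon\qquad(0\le k\le K)$$
*and can then output, for any $k\le K$ with $f(k)<\infty$, a repair with exactly $k$ edits and cost at most $\tilde f(k)$, in $\tilde O(TNr)$ further time.*

We assume $1\le K\le T$. For an HMM, larger budgets do not depend on the observations. Indeed, a repair with $k>T$ edits has at least $k-T$ insertions, so it costs at least as much as the cheapest walk of $k-T$ arcs from state $0$. Deleting the whole trace and inserting that walk attains this cost. All these walks are found in $O(KN^2)$ time.

Let $r\ge2$ be the least integer with the following property. Whenever the state graph has a walk from $i$ to $j$ whose length has a given parity, some cheapest such walk has fewer than $r$ arcs. We call these walks *links* and use them as sequences of insertions. Links are shortest paths in the graph of pairs (state, parity), so $r\le2N+1$. The Bellman–Ford recurrence finds $r$, and the cheapest walks of each length below $r$, in $O(rN^3)$ time.

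*Column* $t$ of a path consists of its match or deletion of $y_t$ and the insertions that follow. A *block* is an interval of columns. A path is *short* if each of its columns has fewer than $r$ insertions. A short path over $n$ columns satisfies
$$e(P)\le nr,\qquad c(P)\le nrW. \tag{1}$$
Write $k'\preceq k$ if $k-k'$ is even and nonnegative.

**Lemma 1. (Normal Form)**

*(a) For every path $P$ over a block there is a short path $P'$ with the same ends, $c(P')\le c(P)$ and $e(P')\preceq e(P)$.*

*(b) A repair $P$ with $e(P)\preceq k\le T$ can be turned, in linear time, into a repair with exactly $k$ edits and no greater cost.*

*Proof.* For (a), replace every run of $r$ or more insertions by a link with the same ends and parity. For (b), if $e(P)<k$ then $P$ has fewer than $T$ deletions, so it contains a match. Replace that match by a deletion followed by an insertion between the same two states. This adds two edits and does not increase the cost. Repeat as needed. □

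Thus $f(k)$ is the least cost of a short repair $P$ with $e(P)\preceq k$. We call such a minimizer *$k$-optimal*.

For a price $\lambda\ge0$, let $\ell_\lambda(P)=c(P)+\lambda e(P)$. Let $d_\lambda(X,i,j)$ be the minimum of $\ell_\lambda$ over paths that cross the block $X$ from state $i$ to state $j$. The *slack* of such a path is
$$\sigma_\lambda(P)=\ell_\lambda(P)-d_\lambda(X,i,j)\ge0 .$$
If $P$ is the concatenation of $P_1$ and $P_2$ over adjacent blocks, the triangle inequality for $d_\lambda$ gives
$$\sigma_\lambda(P_1)+\sigma_\lambda(P_2)\le\sigma_\lambda(P). \tag{2}$$

### 3.2 Repair by Merging Blocks

Arrange the blocks in a balanced binary tree with $H=\lceil\log_2T\rceil+1$ levels and single columns at the leaves. A block $X$ of $n$ columns holds tables $F_X^{ij}$, indexed by $0,\dots,nr$. Only the range between the first and last finite entry is stored. To *discard* an entry is to set it to $\infty$. The min-plus convolution of two tables is
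$$(u\star v)(k)=\min_{k_1+k_2=k}\big(u(k_1)+v(k_2)\big).$$
Table 1 gives the scheme. Our algorithms differ in how they estimate $\star$ and in what they discard.

| Step | Action |
|---|---|
| **Initialization** | At each leaf $X$, let $F_X^{ij}(k)$ be the least cost of a short column from $i$ to $j$ with $k$ edits. |
| **Iteration** | For $X$ with children $X_1,X_2$, estimate $F_{X_1}^{il}\star F_{X_2}^{lj}$ for all $i,l,j$. Let $F_X^{ij}$ be the pointwise minimum over $l$. Possibly discard entries. |
| **Termination** | Let $\tilde f(k)=\min\{F_{\rm root}^{0z}(k'): z\in Z,\ k'\preceq k\}$. |
| **Backtracking** | Recover a path by Lemma 2 and pad it by Lemma 1(b). |

*Table 1: The block merging scheme.*

Initialization takes $O(TrN^3)$ time. Call a merge *safe* if, for all $i,j,k$,
$$F_X^{ij}(k)\ge\min\{F_{X_1}^{il}(k_1)+F_{X_2}^{lj}(k_2):\ 0\le l\le N,\ k_1+k_2\preceq k\}. \tag{3}$$
Overestimating a convolution and discarding entries are both safe.

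**Lemma 2. (Soundness)** *Suppose all merges are safe and $X$ has $n$ columns. From a finite entry $F_X^{ij}(k)$ one can recover, in $\tilde O(nNr)$ time, a short path $P$ over $X$ from $i$ to $j$ with $e(P)\preceq k$ and $c(P)\le F_X^{ij}(k)$.*

*Proof.* Choose a minimizer in (3), recurse in both children and concatenate. For a table $u$, put $\bar u(k)=\min_{k'\preceq k}u(k')$. Using these prefix minima, a minimizer is found in $O(nNr)$ time. At a leaf, try each possible first arc followed by a precomputed walk. □

Lemmas 1 and 2 give $\tilde f(k)\ge f(k)$ and supply the repairs required by Definition 1. It remains to show, for each algorithm, that a $k$-optimal repair $P^*$ ending in state $z$ satisfies
$$F_{\rm root}^{0z}(e(P^*))\le c(P^*)+\varepsilon. \tag{4}$$

### 3.3 Convolution Relative to the Convex Hull

For a table $w$, let $\hat w$ be the lower convex envelope of its finite entries. It is defined on the real interval between the first and last finite index.

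Bringmann and Cassis [5] convolve integer sequences of length $m$ in $\tilde O(m\Delta)$ time when both lie within $\Delta\ge1$ of convex functions everywhere; see also [7, 14]. Our tables are real, have infinite entries and need not be close to convex everywhere. The next lemma combines their idea of localizing the work by convexity with rounding at geometric scales, as used by Zwick [16].

**Lemma 3. (Hull-Relative Convolution)** *Let $u,v$ have values in $[0,C]\cup\{\infty\}$, where $C\ge1$. Suppose the finite entries of each lie among $m$ consecutive indices. Let $w=u\star v$ and $0<\theta,\eta\le1$. One can compute a table $\tilde w\ge w$ with*
$$\tilde w(k)\le w(k)+\theta\big(w(k)-\hat w(k)\big)+\eta\qquad\text{whenever }w(k)<\infty .$$
*The algorithm is deterministic. It takes time $\min(m^2,m/\theta)$, up to factors polylogarithmic in $m,C,1/\theta$ and $1/\eta$.*

*Proof.* Direct evaluation gives the bound $m^2$. For the other bound, assume both tables have a finite entry. The convex hull of a Minkowski sum is the sum of the convex hulls, so $\hat w$ is obtained in $O(m)$ time by merging the slopes of $\hat u$ and $\hat v$. Its domain has length less than $2m$.

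Put $g=w-\hat w$. For each $\Delta=\eta,2\eta,4\eta,\dots$, ending at the first value that is at least $2C$, we compute an upper bound on $w$ whose error is at most $\theta\Delta/2$ wherever $g\le\Delta$. The pointwise minimum of these bounds has error at most $\theta\max(\eta,2g(k))/2$ at $k$, as required.

Fix $\Delta$. For real $\lambda$, let $\mu_u=\min_i(u(i)+\lambda i)$ and $s_u(i)=u(i)+\lambda i-\mu_u$. Define $\mu_v$ and $s_v$ likewise. The minimum of $\hat w(x)+\lambda x$ is $\mu=\mu_u+\mu_v$. Consider the intervals
$$J_\lambda(D)=\{x:\hat w(x)+\lambda x\le\mu+D\}.$$
By convexity, shrinking $J_\lambda(2\Delta)$ by a factor of two toward a minimizer gives a subset of $J_\lambda(\Delta)$. Hence their lengths satisfy $|J_\lambda(2\Delta)|\le2|J_\lambda(\Delta)|$.

*Choosing the prices.* For each integer in the domain of $\hat w$, take a $\lambda$ such that $-\lambda$ is a subgradient there, and compute $J_\lambda(\Delta)$ by binary search. These intervals cover all integers of the domain. Greedily select a smallest subfamily that still covers them. No point lies in three selected intervals, since one of the three would be contained in the union of the other two. So at most $2m$ prices are selected, and over these prices
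$$\sum_\lambda|J_\lambda(2\Delta)|\le2\sum_\lambda|J_\lambda(\Delta)|\le8m. \tag{5}$$

*Processing one price.* Find $i_0,j_0$ with $s_u(i_0)=s_v(j_0)=0$ by binary search on the hulls. If $s_u(i)\le2\Delta$, then $i+j_0\in J_\lambda(2\Delta)$. The set $I_u=\{i:s_u(i)\le2\Delta\}$ can therefore be listed by scanning a translate of that interval. The same holds for the analogous set $I_v$. With $\tau=\theta\Delta/4$, multiply the polynomials
$$\sum_{i\in I_u}x^iz^{\lceil s_u(i)/\tau\rceil}\qquad\text{and}\qquad\sum_{j\in I_v}x^jz^{\lceil s_v(j)/\tau\rceil}.$$
After factoring out powers of $x$, their degrees are at most $|J_\lambda(2\Delta)|$ in $x$ and $8/\theta+1$ in $z$. By (5), fast multiplication takes $\tilde O(m/\theta)$ time over all selected prices. For each monomial $x^kz^q$ of the product, propose the value $q\tau+\mu-\lambda k$ for index $k$. Keep the least proposal at each index.

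*Correctness.* A proposal arising from $(i,j)$ lies between $u(i)+v(j)$ and $u(i)+v(j)+2\tau$. In particular, every proposal for $k$ is at least $w(k)$. Now suppose $g(k)\le\Delta$. Take a selected $\lambda$ with $k\in J_\lambda(\Delta)$, and a pair $(i,j)$ attaining $w(k)$. Then
$$s_u(i)+s_v(j)=g(k)+\big(\hat w(k)+\lambda k-\mu\big)\le2\Delta .$$
Both terms on the left are nonnegative, so $i\in I_u$ and $j\in I_v$. The error at $k$ is thus at most $2\tau=\theta\Delta/2$. □

### 3.4 Irreducible Models

Exchanging the tails of two shortest paths is a classical way to prove convexity in Monge graphs [1]. Our trellis has no Monge property, and two paths in it may never meet. We join them by links and bound the loss.

**Lemma 4. (Splicing)** *Suppose the model is irreducible, $k\le T$, and $P^*$ is $k$-optimal. Then there is a $\lambda\in[0,TrW]$ with*
$$\sigma_\lambda(P^*)\le6r(W+\lambda).$$

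*Proof.* Call a path over all $T$ columns *inner* if it avoids state $0$. It may start and end in any other states. Let $G_\lambda$ be the minimum of $\ell_\lambda$ over inner paths. By Lemma 1(a), it is attained among the finitely many short ones. We first compare inner paths with repairs in both directions.

*From repairs to inner paths.* Take any repair, and let $j$ be its first nonzero state. Perform its initial deletions in state $j$ instead of state $0$. Replace the arc from $0$ to $j$ by a deletion if it is a match, and drop it if it is an insertion. The result is inner, and $\ell_\lambda$ has grown by at most $\lambda$. So every repair has priced length at least $G_\lambda-\lambda$, and
$$\sigma_\lambda(P^*)\le f(k)+\lambda(k+1)-G_\lambda. \tag{6}$$

*From inner paths to repairs.* We claim that
$$f(k)\le c(S)+2rW\qquad\text{for every inner }S\text{ with }e(S)\le k-2r. \tag{7}$$
Let $j$ be the first nonzero state of $P^*$ and $z$ its last state. Suppose the first arc of $S$ ends at $(1,i)$. Replace that arc by a deletion in state $0$, the insertion $0\to j$, and a link from $j$ to $i$. At the end of $S$, append a link to $z$. This gives a repair $R$ with $e(R)\le e(S)+2r\le k$ and $c(R)\le c(S)+2rW$.

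To apply Lemma 1(b), we also need $e(R)\equiv k\pmod2$. The number of edits of a repair has the parity of $T$ plus its number of matches and insertions. In both $R$ and $P^*$, those arcs form a walk $0\to j\to\dots\to z$ in the state graph. If this graph has a closed walk of odd length, links of both parities join any two nonzero states, and we choose the last link to get the right parity. Otherwise all walks from $j$ to $z$ have the same parity, as one sees by appending a fixed walk from $z$ to $j$. Then $e(R)\equiv e(P^*)\equiv k$. This proves (7).

*Choosing the price.* Put $k'=k-3r$. Let $E^-$ be the set of $\lambda\in[0,TrW]$ at which some short inner minimizer has at most $k'$ edits. Let $E^+$ be the set at which some short inner minimizer has more than $k'$ edits. Both sets are closed, and together they cover the interval.

If $0\in E^-$, then (6) and (7) give $\sigma_0(P^*)\le2rW$, and we are done. If $\lambda=TrW$ lies in $E^+$, then $G_\lambda\ge\lambda k'$, while $f(k)\le\lambda$ by (1). So (6) gives $\sigma_\lambda(P^*)\le(3r+2)\lambda$, and we are again done.

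Otherwise both sets are nonempty. Since the interval is connected, they share a point $\lambda$. Let $P$ and $Q$ be short inner minimizers at this price with $e(P)\le k'<e(Q)$.

*Splicing.* Let $p(t)$ count the edits in the first $t$ columns of $Q$ and the last $T-t$ columns of $P$. Then $p(0)\le k'<p(T)$ and $p(t+1)-p(t)\le r$. So some $t<T$ satisfies $k'-r<p(t)\le k'$.

If $t=0$, put $S=P$. Otherwise, let $S$ follow $Q$ for $t$ columns, take a link, and continue along $P$. Define $S'$ in the same way with $P$ and $Q$ exchanged. Then
$$\ell_\lambda(S)+\ell_\lambda(S')\le2G_\lambda+2r(W+\lambda),\qquad \ell_\lambda(S')\ge G_\lambda .$$
In either case,
$$\ell_\lambda(S)\le G_\lambda+2r(W+\lambda),\qquad k-4r+1\le e(S)\le k-2r.$$
Now (7) gives
$$f(k)\le G_\lambda+2r(W+\lambda)-\lambda(k-4r+1)+2rW.$$
Substituting in (6) yields $\sigma_\lambda(P^*)\le4rW+6r\lambda$. □

The price in Lemma 4 may be of order $T$, and a high price calls for high precision in Lemma 3. At a high price, however, a path of small slack has nearly the minimum possible number of edits on every block, so the tables can be narrow. The two effects cancel.

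**Theorem 1.** *For irreducible models and $0<\varepsilon\le1$, RMAP can be solved to within $\varepsilon$ for all budgets $k\le T$, deterministically, in time*
$$\tilde O(TN^3r^2W/\varepsilon).$$
*If all finite costs are integers, it can be solved exactly in time $\tilde O(TN^3r^2W)$.*

*Proof.* Run the scheme of Table 1 once for each $\Lambda\in\{W,2W,4W,\dots\}$ with $\Lambda\le W+TrW$, and keep the best answer for each $k$. In the run for $\Lambda$, estimate convolutions by Lemma 3 with
$$\theta=\frac{\varepsilon}{48\,r\Lambda H},\qquad\eta=\frac{\varepsilon}{6T}.$$
In each table of a block with $n$ columns, discard the entries whose index exceeds the first finite index by more than
$$m_n=24r+2nrW/\Lambda .$$
All merges are safe.

Fix a $k$-optimal repair $P^*$ and a price $\lambda$ from Lemma 4. Consider the run with $\Lambda\le W+\lambda<2\Lambda$. For a block $X$ of the tree, let $P_X$ be the part of $P^*$ over $X$. By Lemma 4 and (2), $\sigma_\lambda(P_X)\le12r\Lambda$.

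*The index $e(P_X)$ is never discarded.* Let $X$ have $n$ columns. Let $P_0$ have the fewest edits among short paths with the same ends as $P_X$. By Lemma 2, the first finite index of the corresponding table is at least $e(P_0)$. It is therefore enough to show $e(P_X)-e(P_0)\le m_n$. For $\Lambda=W$ this follows from (1). For $\Lambda\ge2W$ we have $\lambda\ge\Lambda/2$, and it follows from
$$\lambda\big(e(P_X)-e(P_0)\big)\le\sigma_\lambda(P_X)+c(P_0)\le12r\Lambda+nrW.$$

*The error is small.* Suppose $X$ has $n$ columns and height at most $h$, and $P_X$ runs from $i$ to $j$. We show by induction that
$$F_X^{ij}(e(P_X))\le c(P_X)+\big((1+\theta)^h-1\big)\sigma_\lambda(P_X)+(1+\theta)^h(n-1)\eta. \tag{8}$$
This holds at the leaves. At an internal block, let $l$ be the state of $P_X$ between the two children. Put $w=F_{X_1}^{il}\star F_{X_2}^{lj}$, $\kappa=e(P_X)$ and $\sigma=\sigma_\lambda(P_X)$. The inductive hypothesis and (2) give $w(\kappa)\le c(P_X)+E$, where
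$$E=\big((1+\theta)^{h-1}-1\big)\sigma+(1+\theta)^{h-1}(n-2)\eta .$$
By Lemma 2, the line $x\mapsto d_\lambda(X,i,j)-\lambda x$ lies below $w$, and hence below $\hat w$. Therefore
$$w(\kappa)-\hat w(\kappa)\le w(\kappa)+\lambda\kappa-d_\lambda(X,i,j)\le\sigma+E .$$
Lemma 3 now bounds the new entry by $c(P_X)+(1+\theta)E+\theta\sigma+\eta$, which implies (8).

Since $\theta H\le1$, we have $(1+\theta)^H\le1+2\theta H\le3$. The error at the root is thus at most $2\theta H\cdot12r\Lambda+3T\eta=\varepsilon$. This is (4).

*Running time.* Lemma 3 turns entries bounded by $C$ into entries bounded by $5C$. All finite entries are therefore at most $5^HrW$, and the logarithmic factors in that lemma are absorbed by $\tilde O$.

Consider one convolution at a block of $n$ columns. Its inputs have width at most $m_n+1$. If $nW\le\Lambda$, then $m_n=O(r)$ and it takes $O(r^2)$ time. Otherwise $m_n=O(nrW/\Lambda)$ and it takes
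$$\tilde O(m_n/\theta)=\tilde O(nr^2W/\varepsilon).$$
There are $O(N^3)$ convolutions per block, the block lengths sum to at most $TH$, and there are $O(\log(Tr))$ runs. This gives the stated time.

For integer costs, take $\varepsilon=1/2$ and round the values down. The recovered repairs have integer cost below $f(k)+1$, so they are optimal. □

The rating task of [15] asks for the fewest edits that reach a likelihood threshold $L$. Take the least $k$ with $\tilde f(k)\le-\ln L$, if there is one. The resulting repair passes, and no repair with fewer edits has likelihood $e^\varepsilon L$ or more. With integer costs, this $k$ is the true minimum.

### 3.5 Arbitrary Models

Without irreducibility we use monotonicity in place of convexity. Bringmann, Dürr and Polak [6, Theorem 7], extending Chi, Duan, Xie and Zhang [8], proved the following. The min-plus convolution of two non-increasing sequences of length at most $m$, with entries in $\{0,\dots,M\}$, can be computed in $\tilde O(m\sqrt M)$ time, correctly with high probability. To apply it to real costs, we charge rounding errors to edits.

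**Theorem 2.** *For every model and $0<\varepsilon\le1$, a randomized algorithm solves RMAP to within $\varepsilon$ for all $k\le K\le T$, with high probability, in time $\tilde O(TN^3r\sqrt{KW/\varepsilon})$.*

*Proof.* In a block of $n$ columns, keep only indices up to $\min(K,nr)$ and values up to $nrW+1$. Estimate $u\star v$ as follows. Index $0$ is computed exactly. For each power of two $q\le\min(K,nr)$, the indices in $[q,2q)$ are obtained by convolving the prefix minima $\bar u$ and $\bar v$ of Lemma 2. These are first restricted to indices below $2q$ and rounded up to multiples of
$$\tau=\frac{\varepsilon q}{2KH}.$$
This merge is safe, and its estimate at $k$ is at most $(u\star v)(k)+\varepsilon k/(KH)$.

By induction, every short path $P$ from $i$ to $j$ with $e(P)\le K$, over a block $X$ of height at most $h\le H$, satisfies
$$F_X^{ij}(e(P))\le c(P)+\frac{h\,\varepsilon\,e(P)}{KH}.$$
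Indeed, the errors of the two halves add up, and the merge contributes one further term $\varepsilon e(P)/(KH)$. By (1), the entry is not discarded. At the root this gives (4).

Split each rounded input into its even and odd positions, and drop the initial infinite entries. In units of $\tau$, the resulting sequences are non-increasing, have length at most $q$, and have entries $O(nrW/\tau)$. Four calls to the cited algorithm take time
$$\tilde O\big(q\sqrt{nrW/\tau}\big)=\tilde O\big(\sqrt{q\,nrWK/\varepsilon}\big)\le\tilde O\big(nr\sqrt{KW/\varepsilon}\big).$$
Taking the majority of logarithmically many repetitions makes all calls correct with high probability. Summing over scales, triples of states and blocks gives the bound. □

For exact answers with real costs we use two further results. The min-plus product of real $m\times m$ matrices has a Las Vegas algorithm with expected time $O(m^{3-\beta})$, where $\beta=0.002$ [3, Theorem 2]. A min-plus convolution of length $m$ reduces to $O(\sqrt m)$ such products of dimension $O(\sqrt m)$ [4], so it takes expected time $O(m^{2-\beta/2})$. Infinite entries can be represented by sufficiently large numbers.

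**Theorem 3.** *For every HMM, RMAP can be solved exactly for all $k\le K\le T$ by a Las Vegas algorithm in expected time $O(TN^2K^{1-\delta})$, where $\delta=\beta^2/8$.*

*Proof.* Suppose first that $N\le K^{\beta/8}$. Run Table 1 with exact convolutions, keeping indices up to $K$. A block of $n$ columns costs $O(N^3\min(K,nr)^{2-\beta/2})$. The blocks with $nr\le K$ occupy $O(\log 2K)$ levels, and there are $O(Tr/K)$ other blocks. Since $r=O(N)$, the total is
$$O(TN^3rK^{1-\beta/2}\log 2K)=O(TN^2K^{1-\beta/4}\log 2K),$$
which is within the claimed bound.

Now suppose $N>K^{\beta/8}$. Let $V(t,k,j)$ be the least cost of reaching $(t,j)$ from $(0,0)$ with $k$ edits. Put $U(t,k,j)=\min_i\big(V(t,k,i)-\ln A_{ij}\big)$. For $t,j\ge1$,
$$V(t,k,j)=\min\Big\{V(t-1,k-1,j),\ \ U(t-1,k,j)-\ln B_{jy_t},\ \ U(t,k-1,j)-\ln\max_oB_{jo}\Big\}.$$
We have $V(t,t,0)=0$, and all other values with $t=0$, $j=0$ or $k<0$ are infinite. This is the standard $O(TN^2K)$ program.

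Evaluate it in order of increasing $t+k$. For each of the $O(T)$ values of $t+k$, all entries of $U$ come from one min-plus product of dimensions $O(K)\times O(N)\times O(N)$. Cut this product into square ones of side $s=\min(N,K)\ge K^{\beta/8}$. It then takes expected time $O(KN^2/s^\beta)=O(N^2K^{1-\delta})$. □

## 4 Fast Repair for HSMMs

A hidden semi-Markov model stays in state $j$ for $l$ observations with probability $D_{jl}$. Let $L_j$ be the longest possible stay in $j$, and put $L_{\max}=\max_jL_j$. The algorithm of [15] for this case has running time proportional to $TK^3$.

The usual expansion of durations into states gives a model in our sense. Its states are the pairs $(j,d)$ with $0\le d<L_j$, where $d$ counts the observations left in the current stay. The start state plays the role of $(0,0)$, and the final states are the pairs $(j,0)$ with $j\ge1$. On observation $o$:

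- the move $(j,d)\to(j,d-1)$ costs $-\ln B_{jo}$;
- the move $(i,0)\to(j,l-1)$ costs $-\ln(A_{ij}D_{jl}B_{jo})$.

If $A$ is irreducible, so is this model, because a longest stay in $j$ visits every pair $(j,d)$.

**Corollary 1.** *For HSMMs and $K\le T$, Theorem 2 holds with $NL_{\max}$ in place of $N$, and with $r$ and $W$ taken from the expanded model. So does Theorem 1 if $A$ is irreducible.*

## 5 Fast Repair for Constrained HMMs

Suppose the repaired sequence of (state, observation) pairs must be accepted by a deterministic automaton $\mathcal D$ with $|\mathcal D|$ states. Every LTL formula over finite traces has such an automaton [9], though it may be very large. Taking the product with an automaton is a standard method of constrained decoding; see [13] for a recent treatment.

In the product, moving from $(i,q)$ to $(j,q')$ on observation $o$ costs $c(i,o,j)$ if $\mathcal D$ moves from $q$ to $q'$ on $(j,o)$, and $\infty$ otherwise. A state is final when its second component is accepting. Our costs may depend jointly on the observation and on both states, so the constraint may mention observations. The algorithm of [15] excludes such constraints when $K>0$.

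**Corollary 2.** *For an HMM constrained by $\mathcal D$ and $K\le T$, Theorem 2 holds with $N|\mathcal D|$ in place of $N$, and with $r$ taken from the product. So does Theorem 1 if the product is irreducible.*

## 6 Evaluation of the Bounds

**When are the new bounds smaller?** Up to logarithmic factors, Theorem 1 improves on $TN^2K$ once $K$ exceeds $Nr^2W/\varepsilon$. Theorem 2 does so once $K$ exceeds $N^2r^2W/\varepsilon$. For a fixed model, fixed $\varepsilon$ and $K=\Theta(T)$, the algorithm of [15] takes $O(T^4)$ time and the standard program takes $O(T^2)$. Theorem 2 gives $\tilde O(T^{3/2})$, and for irreducible models Theorem 1 gives $\tilde O(T)$. These comparisons are asymptotic; we report no experiments.

**Can the restrictions in Theorem 1 be dropped?** Kociumaka and Polak [11] encoded min-plus convolution in hop-bounded shortest paths. We show that it can also be encoded in the repair problem with only four hidden states.

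**Theorem 4.** *Let $u,v$ be sequences indexed by $0,\dots,n$. In each case below, $u\star v$ can be read off from $f(0),\dots,f(2n)$ for a trace of length $6n+1$.*

*(a) If all increments of $u$ and $v$ are $0$ or $1$, one fixed left-to-right HMM with four states and five symbols suffices. Values to within $\varepsilon=1/2$ are enough.*

*(b) If $u$ and $v$ are arbitrary real sequences, exact values for an irreducible HMM with four states, $O(n)$ symbols and $W=O(\log n)$ suffice.*

*Proof.* Subtract constants so that $u(0)=v(0)=0$. In case (b), also add a common linear function and rescale, so that both sequences are non-decreasing and at most $1$. Let $p_i$ and $q_j$ be their increments. Let $\Pi=\{0,1\}$ in case (a), and let $\Pi$ be the set of increments in case (b).

The symbols are a separator $x$, a marker $\#$, a filler, and a data symbol $[p]$ for each $p\in\Pi$. Put $b=\ln(4|\Pi|+4)$ and $a=b+3$. The emissions are as follows.

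- States 1 and 3 emit $x$ and each data symbol with probability $2e^{-a}$.
- State 2 emits $\#$ with probability $2e^{-b}$ and $[p]$ with probability $2e^{-b-p}$.
- All remaining probability, including all of state 4's, goes to the filler.

Let $\pi_1=\pi_2=1/2$. Each state $i\le3$ moves to $i$ or to $i+1$, with probability $1/2$ each. In case (a), state 4 is absorbing. In case (b), it moves to 4 or to 1, with probability $1/2$ each. The trace is
$$[p_n]\,x\cdots[p_1]\,x\ \ \#^{2n+1}\ \ x\,[q_1]\cdots x\,[q_n].$$
A match into state 1 or 3 costs $a$. A match into state 2 costs $b$ for a marker and $b+p$ for $[p]$. State 4 can be entered only by an insertion.

Define the *saving* of a repair as $4na+(2n+1)b$ minus its cost. We claim that the largest saving with $k\le2n$ edits is
$$k(a+3)-(u\star v)(k). \tag{9}$$
To attain it, take $i+j=k$ attaining $(u\star v)(k)$. Delete the $i$ innermost separators on the left and the $j$ innermost on the right. Match the middle part, from $[p_i]$ to $[q_j]$, in state 2, and the rest in states 1 and 3.

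Conversely, a repair with $d$ deletions saves at most $da$, plus $3-p$ for each data symbol $[p]$ matched in state 2. At least one marker is matched, necessarily in state 2. Every separator passed during a stay in state 2 is deleted.

Suppose there is only one stay in state 2. Let $[p_i]$ and $[q_j]$ be the outermost data symbols it matches, with index $0$ if there is none on that side. Then $i+j\le k$, and the saving is at most $ka+3(i+j)-u(i)-v(j)$. This expression increases with $i$ and with $j$, so it is at most (9).

Several stays occur only in case (b), and each additional stay needs an insertion. A stay that matches a marker matches at most as many data symbols as it deletes separators. Any other stay matches at most one more. So at most $k$ data symbols are matched in state 2, while $d\le k-1$. The saving is then at most $k(a+3)-a$. This is below (9), since $(u\star v)(k)\le2<a$.

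This proves the claim. In case (a) the convolution is integral, so an error in $[0,1/2]$ can be rounded away. □

By (a), a polynomial improvement on the $\tilde O(T^{3/2})$ bound of Theorem 2 for fixed models would improve the exponent $3/2$ of [8] for sequences with increments $0$ and $1$. By (b), an exact version of Theorem 1 for real costs would give near-linear min-plus convolution. These are reductions, not unconditional lower bounds, and they concern computing all budgets together.

## 7 Conclusions

For a fixed irreducible HMM, the best repair likelihoods for all edit budgets up to $T$ can be approximated to any fixed relative accuracy in time near-linear in $T$. With integer scores they can be computed exactly. For arbitrary fixed models, the same guarantee takes randomized time $\tilde O(T\sqrt K)$. The results extend to HSMMs and regular constraints under the conditions of Corollaries 1 and 2. We leave open whether the dependence on $N$ in Theorem 1 can be brought down to the $N^2$ of ordinary Viterbi decoding.
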